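# Can Money Buy Monotonicity?

Claude

*Autonomous unpublished manuscript*

### Weighted Envy-Free and Efficient Rules with Subsidy for Additive Valuations

**Abstract.** We study rules that divide indivisible goods among agents with additive valuations and unequal entitlements, with the help of a third-party subsidy. We require exact **weighted envy-freeness (WEF)**, a **fractionally Pareto optimal** allocation of the items, and **monotonicity**. Monotonicity means that, counting subsidies, an extra item harms nobody, an extra agent helps no incumbent, and a larger entitlement does not harm its holder.

Let item values be at most 1, and let weights be real numbers, each at least 1, with sum $W$. For every $n$, we construct a rule with all these properties on the instances with at most $n$ agents. Its total subsidy is $O(n^2W)$, whatever the number of items. In the worst case over the weights this order is optimal, even if monotonicity is required only in the items or only in the agents.

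When the total weight is capped, a variant with a larger subsidy bound computes its allocation in polynomial time. Finally, the total paid must be allowed to vary. If it is fixed, monotonicity in the items and fractional Pareto optimality force envy that grows linearly with the number of items.

## 1 Introduction

Heirs to an estate, or partners closing a firm, often hold unequal shares in a set of indivisible items. An outcome is *weighted envy-free* if nobody thinks that another agent received more per share. Items alone may not allow this, but a subsidy from a third party does.

Suppose that $n$ agents have additive valuations over $m$ items, each worth at most $V$. For equal weights, Halpern and Shah (2019) characterized the allocations that money can make envy-free, and Brustle et al. (2020) showed that a total subsidy of $(n-1)V$ suffices. Klein Elmalem et al. (2025) developed the weighted theory. They showed that a welfare-maximizing allocation can be made WEF with subsidy $(W/w_{\min}-1)mV$, where $W$ is the total weight. For integer weights, their matching algorithm needs at most $(W-w_{\min})V/\gcd(\mathbf w)$.

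These guarantees treat one instance at a time. A rule in a will or a partnership agreement is fixed before the instance is known, and the agents will compare its outcomes across instances. An heir who loses when another asset is found has a reason to hide it. A partner should not lose by acquiring shares, or gain from the arrival of a new claimant. Failures of this kind are the classical paradoxes of apportionment (Balinski and Young, 2001). Their absence is called *resource-*, *weight-* and *population-monotonicity*, respectively.

We ask whether a subsidy independent of $m$ can remove both envy and these paradoxes while keeping the allocation efficient. Two natural approaches fail, even with equal weights.

**Example 1.1 (Paying as little as possible is not monotone).** Agents 1 and 2 value each of the items $o_1,o_2$ at 1, and agent 3 values both at 0. Suppose that only $o_1$ is available. One of agents 1 and 2 gets no item and needs a subsidy of at least 1, so agent 3 must also get at least 1. With both items, giving one each to agents 1 and 2 needs no subsidy. This is the outcome of minimizing the subsidy, and also of the matching algorithms above with minimal payments. Hence agent 3 loses when $o_2$ is found. Similarly, with $o_1$ alone, agent 3 gains from the arrival of agent 2.

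**Example 1.2 (The divisible solution cannot be copied).** For divisible goods, the competitive rule is envy-free, efficient, and resource- and population-monotone (Segal-Halevi and Sziklai, 2019). One might round its allocation and pay every agent up to her competitive utility, plus a common bonus. Take one item, valued at $1$, $2/3$ and $1/3$ by three agents. Their competitive utilities are all different. In an envy-free outcome, however, the two agents without the item receive the same subsidy and so have the same utility.

### 1.1 Our Results

All results concern additive valuations over goods. We fix units in which item values are at most 1 and weights are at least 1. The weights need not be rational.

*A monotone rule.* On the instances with at most $n$ agents, there is a rule that is WEF, fractionally Pareto optimal (fPO), and resource-, population- and weight-monotone, with total subsidy at most $(8n^2+4n)W$ (Theorem 4.4). Its subsidy is also $O(nW\log(2+m/n))$. Every agent gets at least the utility that the competitive rule would give her if the items were divisible.

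*A matching lower bound.* On the same domain, every WEF and fPO rule that is resource-monotone, or population-monotone, pays $\Omega(n^2W)$ on some instance (Theorem 6.1). This exceeds by a factor of order $n$ the lower bounds of Klein Elmalem et al. for additive valuations without monotonicity. The construction uses very unequal weights and exponentially many items.

*Computation.* On the instances with total weight at most $H$, a variant has the same properties with subsidy $O(H^2W)$. Its allocation can be computed in polynomial time, and its subsidies to any precision. It is also unaffected when an agent splits her shares between two identities with her valuation (Section 5). For unit weights the two rules coincide. For general weights, we do not know how to compute the first rule efficiently.

*Fixed budgets.* If a rule always pays the same total, then resource-monotonicity and fPO force envy linear in $m$, already for two agents of equal weight (Theorem 6.3).

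| Setting | Lower bound | Upper bound |
|---|---|---|
| At most $n$ agents | $\Omega(n^2W)$ [Thm. 6.1] | $(8n^2+4n)W$ [Thm. 4.4] |
| Total weight at most $H$, allocation in polynomial time | – | $(8H^2+4H)W$ [Thms. 4.4, 5.1] |
| Same total paid on every instance | No rule exists [Thm. 6.3] | – |

*Table 1: Worst-case total subsidy of WEF, fPO and monotone rules.*

The rule adds to a competitive market one artificial token for each pair of agents. The tokens spread out the agents' spending on real items, so that rounding cannot reverse its order. We then choose subsidies under which each utility is a monotone function of the market solution and does not depend on the rounding.

### 1.2 Related Work

**Subsidies.** Lu, Mackenzie and Suzuki (2026) extend the bound of one unit per agent to mixed goods and chores. Garg, Sharma and Wu (2026) give tight subsidy bounds for weighted proportionality. Panchapakesan and Vaish (2026) relate envy-freeability to fair lotteries, and show that it can conflict with the combination of fPO and envy-freeness up to one item.

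**Monotonicity without money.** The competitive rule is resource-monotone for divisible goods, whereas for divisible chores no efficient rule with a fair-share guarantee is (Bogomolnaia et al., 2017). For indivisible goods, Chakraborty, Schmidt-Kraepelin and Suksompong (2021) show that the picking sequences of the traditional divisor methods are resource- and population-monotone but not weight-monotone. They also show that maximum weighted Nash welfare has only the last of these properties. Suksompong and Teh (2023) obtain monotone rules for matroid-rank valuations. A recent preprint (arXiv:2612.50046) studies monotonicity and Pareto optimality for rules without payments.

**Monotonicity with money.** Moulin (1992) obtains resource- and population-monotonicity from the Shapley value. That solution need not be envy-free, and its transfers can grow with $m$. Alkan (1994) studies the monotonicity of envy-free outcomes when each agent takes one item.

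**Techniques.** We use the market equilibrium of Eisenberg and Gale (1959), and a lattice argument of the kind familiar from markets with substitutes. The rounding step is due to Budish et al. (2013); see also Barman and Krishnamurthy (2019) on rounding equilibria. Deriving payments from a convex utility function is the single-parameter method of Myerson (1981). One step of our lower bound uses an observation of Klein Elmalem et al. (2025, Section 8): nearly equal weights can force agents to hold pairwise different numbers of identical items.

## 2 Model

**Agents, valuations and entitlements.** An *instance* $I=(N,M,v,\mathbf w)$ has a set $N$ of agents and a set $M$ of $m$ items. Agent $i$ has an additive valuation with $v_i(o)\in[0,1]$ for each item $o$, and a real weight $w_i\ge1$. Let $W=\sum_i w_i$. The units of value and weight stay fixed when instances are compared.

An *allocation* $X$ is a partition of $M$ into bundles $X_i$. A *fractional allocation* $x$ has $x_{io}\ge0$ and $\sum_i x_{io}=1$, and we write $v_i(x_i)=\sum_o v_i(o)x_{io}$. An *outcome* $(X,\mathbf p)$ adds subsidies $p_i\ge0$. Agent $i$'s *utility* is $u_i=v_i(X_i)+p_i$.

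**Envy.** An outcome is *weighted envy-free (WEF)* if
$$\frac{v_i(X_i)+p_i}{w_i}\ge\frac{v_i(X_j)+p_j}{w_j}\qquad\text{for all }i,j\in N.$$

**Efficiency.** An allocation $X$ is *fractionally Pareto optimal (fPO)* if no fractional allocation $x$ has $v_i(x_i)\ge v_i(X_i)$ for all $i$, with at least one strict inequality. This property concerns the items only.

**Markets.** A *linear Fisher market* has divisible goods and buyers with additive values and positive budgets. Every buyer values some good, and every good is valued by some buyer. An *equilibrium* consists of positive prices and a complete division in which every buyer spends exactly her budget, only on goods of maximum value per unit of price. An equilibrium exists, and its utilities are unique (Eisenberg and Gale, 1959). One can be computed in strongly polynomial time (Orlin, 2010).

Agent $i$'s *competitive utility* is her equilibrium utility in the market with goods $M$ and budgets $\mathbf w$. Here items that nobody values are removed, and agents who value nothing are removed and assigned utility 0.

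**Rules.** A *rule* assigns an outcome to each instance in its domain. For a positive integer $H$, we consider two domains:

- $\mathcal A_H$, the instances with at most $H$ agents;
- $\mathcal B_H\subseteq\mathcal A_H$, the instances with $W\le H$.

**Definition 2.1 (Monotonicity).** For changes within its domain, a rule is

- *resource-monotone* if adding an item lowers no agent's utility;
- *population-monotone* if adding an agent raises no original agent's utility;
- *weight-monotone* if raising an agent's weight does not lower her utility.

We obtain all three from one inequality.

**Definition 2.2 (Full monotonicity).** For $\rho\ge1$, write $I\preceq_\rho I'$ if $M\subseteq M'$, $N'\subseteq N$, and every $i\in N'$ has $w'_i\le\rho w_i$ and the same values for the items of $M$ in both instances. A rule is *fully monotone* if, within its domain, $I\preceq_\rho I'$ implies
$$\frac{u'_i}{w'_i}\ \ge\ \frac1\rho\cdot\frac{u_i}{w_i}\qquad\text{for all }i\in N'.$$

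Taking $\rho=1$ gives resource- and population-monotonicity. It also shows that raising one agent's weight helps no other agent. Taking $\rho=w'_i/w_i$ gives weight-monotonicity.

## 3 A Market with Tokens

We treat both domains together. Give each agent a *height*, namely $h_i=1$ on $\mathcal A_H$ and $h_i=w_i$ on $\mathcal B_H$. Write $h(S)=\sum_{i\in S}h_i$. In both cases $h_i\ge1$ and $h(N)\le H$.

For every pair of agents $\{i,j\}$, create a divisible *token*. We call items and tokens *goods*. For an item $e$, let $\hat v_i(e)=v_i(e)$. For a token $e$, let $\hat v_i(e)=1$ if $i$ belongs to its pair, and $0$ otherwise.

A *level vector* is a vector $\alpha\in\mathbb R^N_{>0}$. At $\alpha$, agent $i$ *bids* $\hat v_i(e)/\alpha_i$ for good $e$. The *price* $\pi_\alpha(e)$ is the highest bid.

A *plan* consists of a fractional allocation $x$ and a division of each token between its two agents. Let $y_{ij}$ be $i$'s share of token $\{i,j\}$, so that $y_{ij}+y_{ji}=1$. A plan is *compatible* with $\alpha$ if every good is held only by its highest bidders. In particular, when two agents have different levels, their token goes to the one with the lower level.

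Define agent $i$'s *credit* and *score* by
$$g_i=4H-h_i-2\sum_{j\ne i}(1-y_{ij})h_j,\qquad z_i=\frac{v_i(x_i)}{w_i}+g_i. \tag{1}$$
The score is an affine function of $i$'s own holdings. It is strictly increasing in her share of each good with $\hat v_i(e)>0$. We have $2H<g_i<4H$, and hence
$$2H<z_i<R,\qquad\text{where }R:=m+4H.$$

**Definition 3.1.** A level vector $\alpha$ is *feasible* if some compatible plan has $z_i\ge\alpha_i$ for all $i$. Such a plan is *tight* if $z_i=\alpha_i$ for all $i$.

**Lemma 3.2.** *There is a coordinatewise greatest feasible level vector, and it has a tight plan.*

*Proof.* An item that nobody values may be held by anyone and affects no score. We may therefore assume that all prices are positive.

*Step 1: The maximum of two feasible vectors is feasible.* Let $\alpha$ and $\beta$ be feasible, let $\mu$ be their coordinatewise maximum, and let $A=\{i:\alpha_i\ge\beta_i\}$. Give the agents in $A$ their holdings from the plan for $\alpha$. Give the others their holdings from the plan for $\beta$.

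If $i\in A$ receives part of $e$, then
$$\pi_\mu(e)\ge \hat v_i(e)/\mu_i=\pi_\alpha(e)\ge\pi_\mu(e).$$
So $i$ is a highest bidder at $\mu$, and $\pi_\mu(e)=\pi_\alpha(e)$. Likewise, an agent $j\notin A$ who receives part of $e$ is a highest bidder at $\mu$.

These two cases cannot occur for the same good. If they did, then $\beta_j>\alpha_j$ would give
$$\pi_\mu(e)=\hat v_j(e)/\beta_j<\hat v_j(e)/\alpha_j\le\pi_\alpha(e)=\pi_\mu(e).$$
Thus no good is over-allocated. Giving the remainders to highest bidders yields a compatible plan with $z\ge\mu$.

*Step 2: A greatest vector exists.* Consider the feasible vectors whose entries are all at least $2H$. This set contains the constant vector $2H$ and is bounded by $R$. It is closed, because plans form a compact set and compatibility says that each share times the difference between price and bid is zero. Let $\alpha$ maximize $\sum_i\alpha_i$ over this set. By Step 1, every feasible vector is at most $\alpha$.

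*Step 3: A tight plan exists.* Among the compatible plans with $z\ge\alpha$, choose one that minimizes $\sum_i(z_i-\alpha_i)^2$. Suppose that $S=\{i:z_i>\alpha_i\}$ is nonempty.

If $i\in S$ holds part of a good, then all highest bidders for that good belong to $S$. Otherwise, move an amount $\varepsilon$ of it from $i$ to a highest bidder $j\notin S$. For small $\varepsilon$ this preserves $z\ge\alpha$. It lowers $i$'s term by $\Theta(\varepsilon)$ and raises $j$'s term by $O(\varepsilon^2)$, contradicting the choice of plan.

Now multiply the levels in $S$ by $1+\varepsilon$. For small $\varepsilon$, the goods held in part by $S$ keep their highest bidders. Agents outside $S$ remain highest bidders for their holdings, since their bids are unchanged and no bid rises. The scores still cover the levels. We have found a larger feasible vector, a contradiction. ∎

From now on, $\alpha$ denotes the greatest feasible vector, and its entries are the agents' *levels*. By tightness, $2H<\alpha_i<R$.

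We will use the following inequality twice. If $\rho\ge1$ and $0\le c'\le\min\{\rho c,2H\}$, then
$$4H-c'\ge(4H-c)/\rho. \tag{2}$$
Indeed, since $c\ge c'/\rho$,
$$\rho(4H-c')-(4H-c)\ge(\rho-1)\bigl(4H-(1+1/\rho)c'\bigr)\ge0.$$

**Lemma 3.3.** *If $I$ and $I'$ belong to the domain and $I\preceq_\rho I'$, then $\alpha'_i\ge\alpha_i/\rho$ for all $i\in N'$.*

*Proof.* We show that $(\alpha_i/\rho)_{i\in N'}$ is feasible in $I'$. Take a tight plan for $I$. Let the agents of $N'$ keep their shares of the items, and of the tokens of pairs inside $N'$. They remain highest bidders for these goods. Give all remaining item shares to highest bidders.

The first term of $i$'s score is at least $1/\rho$ times its former value. For the second, write $g_i=4H-c$ and $g'_i=4H-c'$. On both domains $h'_j\le\rho h_j$ and $h'(N')\le H$, so $c'\le\min\{\rho c,2H\}$. By (2), $g'_i\ge g_i/\rho$. Hence $z'_i\ge\alpha_i/\rho$. ∎

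## 4 A Monotone Rule with Bounded Subsidy

### 4.1 The Allocation

The first lemma is a special case of the utility guarantee of Budish et al. (2013). We include its short proof.

**Lemma 4.1.** *Given a fractional allocation $x$, one can find in polynomial time an allocation $X$ such that $o\in X_i$ implies $x_{io}>0$, and $|v_i(X_i)-v_i(x_i)|\le1$ for all $i$.*

*Proof.* For each agent $i$, list the items as $o_{i1},\dots,o_{im}$ in nonincreasing order of value. Let $P_{ik}$ be her total share of the first $k$ items.

Build a network in which every item supplies one unit of flow. Item $o_{ik}$ has an arc to a node $(i,k)$ if $i$ holds part of it. The arc from $(i,k)$ to $(i,k+1)$ must carry between $\lfloor P_{ik}\rfloor$ and $\lceil P_{ik}\rceil$, where $(i,m+1)$ is the sink.

Since $x$ defines a feasible flow, there is an integral one. It gives an allocation in which the number of items that $i$ receives among her first $k$ is $P_{ik}+\delta_{ik}$, with $|\delta_{ik}|\le1$. Putting $v_i(o_{i,m+1})=0$, we get
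$$|v_i(X_i)-v_i(x_i)|=\Bigl|\sum_k\bigl(v_i(o_{ik})-v_i(o_{i,k+1})\bigr)\delta_{ik}\Bigr|\le1. \qquad ∎$$

Apply Lemma 4.1 to the item shares of a tight plan, and let $X$ be the result. For $r>0$, define
$$Q(r)=\begin{cases}4H-2h(\{j:\alpha_j\le r\}),& r<R,\\ 0,& r\ge R.\end{cases}$$
This is a nonincreasing, right-continuous step function with values in $[0,4H]$. It drops by at least 2 at each level. Write $Q(r^-)$ for its left limit.

**Lemma 4.2.** *For every agent $i$,*
$$\alpha_i-Q(\alpha_i^-)\ \le\ \frac{v_i(X_i)}{w_i}\ \le\ \alpha_i-Q(\alpha_i).$$
*In particular, $Q(\alpha_i)\le\alpha_i$.*

*Proof.* Compatibility gives $y_{ij}=0$ if $\alpha_j<\alpha_i$, and $y_{ij}=1$ if $\alpha_j>\alpha_i$. So (1) yields
$$Q(\alpha_i)+h_i\le g_i\le Q(\alpha_i^-)-h_i.$$
Tightness gives $v_i(x_i)/w_i=\alpha_i-g_i$. Rounding changes this number by at most $1/w_i\le1\le h_i$. ∎

### 4.2 The Subsidies

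Every agent will receive utility $U(\alpha_i)$ per unit of weight, where for $t>0$
$$U(t)=t+\psi(t),\qquad \psi(t)=\min_{\xi\ge t}\left\{\int_t^\xi\frac{Q(r)}r\,dr+2H\,Q(\xi)\right\}. \tag{3}$$
The minimum is attained at $t$, at a level above $t$, or at $R$, because $Q$ is constant between its jumps.

The integral gives $U$ the slopes needed for envy-freeness, but it can grow like $\log m$. The option of stopping at $\xi$ for a charge of $2HQ(\xi)$ removes this growth. Both terms increase with $Q$, which will give monotonicity.

**Algorithm 1 (Token Rule).**

1. Find the greatest feasible level vector $\alpha$ and a tight plan.
2. Round the item shares by Lemma 4.1 to obtain $X$, and discard the tokens.
3. Pay $p_i=w_iU(\alpha_i)-v_i(X_i)$ to each agent $i$.

The utilities do not depend on the choice of plan or rounding.

**Lemma 4.3.**

1. *If $t\le t'$, then $\psi(t)\le\psi(t')+\int_t^{t'}Q(r)\,dr/r$.*
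2. *Let $b<a$ be consecutive distinct levels, and let $\kappa=Q(b)=Q(a^-)$. Then*
$$1-\frac\kappa b\ \le\ \frac{U(a)-U(b)}{a-b}\ \le\ 1-\frac\kappa a.$$

*Proof.* For part 1, use the minimizer for $t'$ in the definition of $\psi(t)$.

Part 2 is equivalent to
$$\kappa(1-b/a)\le\psi(b)-\psi(a)\le\kappa(a/b-1).$$
The upper bound follows from part 1 and $\ln(a/b)\le a/b-1$. For the lower bound, let $\xi$ attain the minimum for $b$.

- If $\xi\ge a$, then $\psi(b)\ge\kappa\ln(a/b)+\psi(a)$, and $\ln(a/b)\ge1-b/a$.
- If $\xi<a$, then $\psi(b)\ge2H\kappa$, while $\psi(a)\le2HQ(a)\le2H(\kappa-2)$. The difference is at least $4H\ge\kappa$. ∎

We can now prove the main positive result.

**Theorem 4.4.** *For additive valuations with item values in $[0,1]$ and weights at least 1, consider the Token Rule on $\mathcal A_H$ with $h_i=1$, or on $\mathcal B_H$ with $h_i=w_i$. The rule is WEF, fPO and fully monotone, and it gives every agent at least her competitive utility. Its subsidies satisfy*
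$$0\le p_i\le4H\left(1+\min\left\{2H,\ \ln\Bigl(2+\frac m{2H}\Bigr)\right\}\right)w_i.$$
*In particular, the total subsidy is at most $(8H^2+4H)W$.*

*Proof.* **Efficiency.** Every item goes to a highest bidder. Thus $X$ maximizes $\sum_i v_i(x_i)/\alpha_i$ over all fractional allocations, and it is fPO.

**Subsidy.** By Lemma 4.2,
$$\psi(\alpha_i)\le p_i/w_i\le\psi(\alpha_i)+4H.$$
Clearly $\psi\ge0$. Choosing $\xi=\alpha_i$ in (3) gives $\psi(\alpha_i)\le8H^2$. Choosing $\xi=R$ gives $\psi(\alpha_i)\le4H\ln(R/(2H))$.

**Envy-freeness.** Let $s_j=\sum_{o\in X_j}\pi_\alpha(o)/w_j$ be the price of $j$'s bundle per unit of weight. By the definition of prices,
$$\frac{v_i(X_j)}{w_j}\le\alpha_is_j\quad\text{for all }i,j,\qquad\text{with equality if }i=j.$$
Lemma 4.2 therefore says that
$$1-\frac{Q(\alpha_j^-)}{\alpha_j}\le s_j\le1-\frac{Q(\alpha_j)}{\alpha_j}.$$
If agents $j$ and $k$ have consecutive distinct levels $\alpha_j<\alpha_k$, then Lemma 4.3 gives
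$$s_j\le\frac{U(\alpha_k)-U(\alpha_j)}{\alpha_k-\alpha_j}\le s_k.$$
Chain these inequalities along the levels. Every slope between consecutive levels to the left of $\alpha_j$ is at most $s_j$, and every such slope to the right is at least $s_j$. Hence
$$U(\alpha_i)\ge U(\alpha_j)+(\alpha_i-\alpha_j)s_j\qquad\text{for all }i,j.$$
It follows that
$$\frac{v_i(X_j)+p_j}{w_j}\le\alpha_is_j+U(\alpha_j)-\alpha_js_j\le U(\alpha_i)=\frac{u_i}{w_i}.$$

**Monotonicity.** Let $I\preceq_\rho I'$, and mark the objects of $I'$ with primes. We first show that
$$Q'(r/\rho)\ge Q(r)/\rho\qquad\text{for all }r>0. \tag{4}$$
For $r\ge R$ the right side is zero. For $r<R$ we have $r/\rho<R'$, and Lemma 3.3 gives
$$S':=\{j\in N':\alpha'_j\le r/\rho\}\ \subseteq\ S:=\{j\in N:\alpha_j\le r\}.$$
Then (4) follows from (2) with $c=2h(S)$ and $c'=2h'(S')$.

The measure $dr/r$ is invariant under scaling. So (4) implies
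$$\psi'(t/\rho)=\min_{\xi\ge t}\left\{\int_t^\xi\frac{Q'(r/\rho)}r\,dr+2HQ'(\xi/\rho)\right\}\ge\frac{\psi(t)}\rho.$$
Thus $U'(t/\rho)\ge U(t)/\rho$ for all $t>0$.

Fix $i\in N'$. For $r\ge\alpha_i$, Lemma 4.2 gives $Q(r)\le Q(\alpha_i)\le\alpha_i\le r$. By part 1 of Lemma 4.3, $U$ is therefore nondecreasing on $[\alpha_i,\infty)$. Since $\rho\alpha'_i\ge\alpha_i$,
$$\frac{u'_i}{w'_i}=U'(\alpha'_i)\ge\frac{U(\rho\alpha'_i)}\rho\ge\frac{U(\alpha_i)}\rho=\frac1\rho\cdot\frac{u_i}{w_i}.$$

**Competitive utility.** Let $u_i^*$ be $i$'s competitive utility. Put $\beta_i=u_i^*/w_i$ if $i$ values some item, and $\beta_i=1$ otherwise. In the first case, $\beta_i$ is her maximum value per unit of equilibrium price. So the equilibrium division gives items only to highest bidders at $\beta$. Give the tokens and worthless items to highest bidders as well. Since $g_i>1$, this plan shows that $\beta$ is feasible. Hence $u_i\ge w_i\alpha_i\ge w_i\beta_i\ge u_i^*$. ∎

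## 5 Bounded Total Weight

When heights equal weights, the market of Section 3 is an ordinary Fisher market. The subsidies in (3) involve logarithms, so we compute them to a prescribed precision.

**Theorem 5.1.** *For rational instances in $\mathcal B_H$, with $h_i=w_i$, the levels and the allocation of the Token Rule can be computed in polynomial time. For any $\varepsilon>0$, one can also compute rational subsidies that make this allocation exactly WEF and are within $\varepsilon w_i$ of $p_i$, in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Form a Fisher market with budgets $\mathbf w$ and the following goods:

- the items that somebody values;
- each token $\{i,j\}$, now worth $2w_iw_j$ to both $i$ and $j$;
- for each $i$, a private good worth $w_i(4H-2W+w_i)>0$ to her alone.

Rescaling a token does not change its highest bidders. By (1), agent $i$'s holdings in a plan, together with her private good, are worth exactly $w_iz_i$ in this market.

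Suppose that a level vector $\beta$ has a tight plan. Price each good at the highest ratio of market value to level. Agent $i$ then buys only goods of maximum value per unit of price, and she spends $w_iz_i/\beta_i=w_i$. This is an equilibrium with utilities $w_i\beta_i$. Conversely, any equilibrium gives a tight plan for the vector of utilities per unit of weight.

Equilibrium utilities are unique, so $\alpha$ is the only level vector with a tight plan. Orlin's algorithm finds it together with a tight plan, and Lemma 4.1 gives $X$.

Each $\psi(\alpha_i)$ is a minimum of at most $|N|+1$ explicit expressions in logarithms of rational numbers. We can therefore compute rational numbers $\tilde q_i\ge0$ with
$$p_i/w_i-\varepsilon\le\tilde q_i\le p_i/w_i.$$
Consider the weighted envy graph, in which arc $(i,j)$ has cost $v_i(X_j)/w_j-v_i(X_i)/w_i$. Since $(X,\mathbf p)$ is WEF, every walk from $i$ to $j$ costs at most $p_i/w_i-p_j/w_j$. In particular, there is no positive cycle.

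Let $\ell_{ij}$ be the maximum cost of such a walk, with $\ell_{ii}=0$, and put $q_i=\max_j(\ell_{ij}+\tilde q_j)$. Then $\tilde q_i\le q_i\le p_i/w_i$, and $q_i-q_j$ is at least the cost of arc $(i,j)$. The subsidies $w_iq_i$ have the required properties. ∎

**Proposition 5.2.** *On $\mathcal B_H$, replace agent $i$ by two agents with valuation $v_i$ whose weights are at least 1 and sum to $w_i$. Under the Token Rule with $h_j=w_j$, their total utility equals $i$'s original utility, and every other utility is unchanged.*

*Proof.* Start from a tight plan. Give both new agents level $\alpha_i$, and divide $x_i$ between them in proportion to their weights. Give each of them the share $y_{ij}$ of her token with any other agent $j$, and split their common token equally.

By (1), both new agents have score $z_i$, and the other scores are unchanged. The plan is therefore tight. By the uniqueness shown above, these are the levels of the new instance. The functions $Q$ and $U$ are also unchanged. ∎

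## 6 Lower Bounds

### 6.1 The Quadratic Bound Is Tight

The construction has $\Theta(H)$ nearly separate markets, which we call stages. In any one stage, $\Theta(H)$ light agents can force a transfer of items between two heavy agents. The recipient values this transfer so highly that money cannot replace it. Monotonicity then forces the transfers of all stages to occur in one instance, where the resulting envies add up along a path.

**Theorem 6.1.** *Let $\tau\ge1$ be an integer, and let $H\ge12\tau+2$. Consider a WEF and fPO rule on $\mathcal A_H$ that is resource-monotone or population-monotone. On some instance, its total subsidy exceeds $\tau^2W/2$.*

*Proof.* Put
$$B=\tau^2,\qquad L=8\tau+2,\qquad \gamma_k=(16B)^k,$$
so that $B/\gamma_{k+1}=1/(16\gamma_k)$. Let $D$ be a large integer and let $\eta=1/D$. Asymptotic notation in this proof refers to $D\to\infty$ with $\tau$ fixed.

**Items.** Every item has a *size*. For $1\le k\le\tau$, *stage $k$* consists of

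- a set $C_k$ of *coarse* items, each of size $1/(4\gamma_k)$, with total size $D/2$;
- a set $F_k$ of *fine* items, each of size $1/(4\gamma_{k+1})$, with total size $3D/2$.

**Agents.** An agent's value for an item is its size times her *rate* for it. Unlisted rates are zero. The *residents* are as follows.

| Agent | Weight | Rates |
|---|---|---|
| $a_k$, $k\le\tau$ | $D$ | $\gamma_{k+1}$ on $F_k$ |
| $b_k$, $k\le\tau$ | $D$ | $\gamma_k$ on $C_k\cup F_k$ |
| $c_k$, $k<\tau$ | $1$ | $\gamma_{k+1}$ on $F_k\cup C_{k+1}\cup F_{k+1}$ |
| $d_k$, $k<\tau$ | $1$ | $\gamma_k$ on $F_k$, and $(1-\eta)\gamma_k$ on $C_{k+1}\cup F_{k+1}$ |

There are also $L+1$ *visitors*. When they are *active in stage $k$*, they have the following rates there.

| Agent | Weight | Rate on $C_k$ | Rate on $F_k$ |
|---|---|---|---|
| $f_j$, $1\le j\le L$ | $1+(j-1)\eta$ | $(2+j/L)\gamma_k$ | $(1-\eta)(2+j/L)\gamma_k$ |
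| $f^*$ | $1$ | $(1-\eta)\,4\gamma_k$ | $4\gamma_k$ |

Finally, add a resident $0$ who values nothing. Her weight is the sum of the weights in the two tables. There are $12\tau+2$ agents in all, and every item value is at most 1. We call the visitors and the agents $c_k,d_k$ *light*.

**Instances.** We define $I,I_1,\dots,I_\tau$ according to the property that the rule has.

- *Resource-monotonicity.* The instance $I$ has all agents and all items, and the visitors are active in every stage. The instance $I_k$ is its restriction to the items of stage $k$.
- *Population-monotonicity.* The instance $I$ has the residents and all items. The instance $I_k$ adds the visitors, active only in stage $k$.

In both cases, $a_k$ has at least as much utility in $I$ as in $I_k$.

Write $q_i=p_i/w_i$, and let $s_i$ be the total size of $X_i$ divided by $w_i$. Agent 0 envies nobody, so $q_0\ge q_i$ for all $i$. Also $w_0\ge W/2$. It therefore suffices to show that $q_i>B$ for some agent in one of these instances. Suppose instead that $q_i\le B$ throughout.

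*Step 1: Facts about any instance that contains stage $k$.* By fPO, nobody holds an item she values at zero. Let $\sigma_i^k$ be the size of the stage-$k$ items in $X_i$, divided by $w_i$. Since $b_k$ does not envy $i$,
$$\sigma_i^k\le s_{b_k}+B/\gamma_k\le3. \tag{5}$$
So the light agents hold total size $O(1)$ from this stage. Using (5) also for $i=a_k$, we obtain
$$2-o(1)\le s_{a_k}+s_{b_k}\le2,\qquad s_{b_k}\ge1-\frac B{2\gamma_k}-o(1). \tag{6}$$
For large $D$, agent $b_k$ holds a fine item, because $s_{b_k}>1/2$. She also holds a coarse item, because the only other agents who value $C_k$ are light.

*Step 2: The visitors force a transfer in $I_k$.* Each $f_j$ holds only items of $C_k$. Otherwise she could exchange a little of a fine item for an equal size of a coarse item of $b_k$. She would gain and $b_k$ would be indifferent, contradicting fPO. In the same way, $f^*$ holds only items of $F_k$.

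Suppose that agents $i$ and $j$ have constant rates $\theta_i>\theta_j$ on $X_i\cup X_j$. Adding their two WEF inequalities gives
$$(\theta_i-\theta_j)(s_i-s_j)\ge0.$$
This applies to the pairs $(f_{j+1},f_j)$ and $(a_k,f^*)$. It applies to $(f_1,b_k)$ and $(f^*,f_L)$ with an error of $o(1)$, since their rates are constant up to a factor $1-\eta$ and the sizes are bounded by (5). Hence
$$s_{b_k}-o(1)\le s_{f_1}\le\dots\le s_{f_L}\le s_{f^*}+o(1)\le s_{a_k}+o(1).$$

In particular, $s_{f_1}>0$. The weights of the $f_j$ increase strictly, so the total sizes of their bundles increase strictly. Each of them therefore holds at least one more coarse item than her predecessor. Their weights are $1+o(1)$, so
$$s_{a_k}-s_{b_k}\ge\frac{L-1}{4\gamma_k}-o(1).$$
Together with (6), this gives
$$s_{a_k}\ge1+\frac{\tau+1/8}{\gamma_k}-o(1)\qquad\text{in }I_k.$$

*Step 3: All transfers occur in $I$.* Agent $a_k$'s utility per unit of weight is $\gamma_{k+1}s_{a_k}+q_{a_k}$, and it does not decrease from $I_k$ to $I$. Since $0\le q_{a_k}\le B$, the number $s_{a_k}$ can decrease by at most $B/\gamma_{k+1}=1/(16\gamma_k)$. For large $D$, the outcome in $I$ therefore satisfies
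$$s_{a_k}\ge1+\frac\tau{\gamma_k},\qquad s_{b_k}\le1-\frac\tau{\gamma_k}\qquad\text{for all }k. \tag{7}$$

*Step 4: The envies add up in $I$.* Fix $k<\tau$. Agent $c_k$ does not envy $a_k$, so (7) gives
$$s_{c_k}\ge s_{a_k}-\frac B{\gamma_{k+1}}>1+\frac B{\gamma_{k+1}}\ge s_{b_{k+1}}+\frac B{\gamma_{k+1}}.$$
By (5) for stage $k+1$, her bundle cannot lie entirely in that stage. Thus she holds an item of $F_k$.

It follows that $d_k$ holds no item of stage $k+1$. Otherwise an exchange of equal sizes with $c_k$ would help $d_k$ and leave $c_k$ indifferent. So $d_k$ holds only items of $F_k$, which she and $b_k$ value at the same rate.

Since $b_k$ does not envy $d_k$, and $d_k$ does not envy $b_{k+1}$,
$$\gamma_ks_{b_k}+q_{b_k}\ \ge\ \gamma_ks_{d_k}+q_{d_k}\ \ge\ (1-\eta)\gamma_ks_{b_{k+1}}+q_{b_{k+1}}.$$
By (6) and (7), for large $D$,
$$q_{b_k}-q_{b_{k+1}}\ge\tau-\tfrac1{32}-o(1)\ge\tau-\tfrac1{16}.$$

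Finally, $b_\tau$ does not envy $a_\tau$, so (7) gives $q_{b_\tau}\ge2\tau$. Summing along the stages,
$$q_{b_1}\ge2\tau+(\tau-1)\left(\tau-\tfrac1{16}\right)>\tau^2=B,$$
a contradiction. ∎

Theorems 4.4 and 6.1 show that the optimal worst-case subsidy per unit of total weight on $\mathcal A_H$ is $\Theta(H^2)$. In the resource-monotone case, the proof uses a single set of agents and a single weight vector.

**Remark 6.2 (The cap on the population is needed).** The weight of agent 0 is used only to pass from $q_0$ to the total subsidy. With $w_0=1$, the proof gives an instance in which she receives more than $\tau^2$. Under population-monotonicity, she also receives more than $\tau^2$ when she is alone with the same items. So, on unbounded populations, no WEF, fPO and population-monotone rule has a subsidy bound that depends only on the weights.

### 6.2 A Fixed Budget Does Not Suffice

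Under the Token Rule, the third party can set aside a bounded amount and keep whatever is not paid. The next theorem shows that this freedom is necessary. It includes rules without money, and rules with transfers that sum to zero.

**Theorem 6.3.** *Consider a rule for two agents of weight 1, with payments of either sign. Suppose that it is fPO and resource-monotone, and that $p_1+p_2=d$ on every instance. For every integer $\ell\ge1$, there is an instance with at most $9\ell+1$ items in which*
$$v_i(X_j)-v_i(X_i)\ge\ell/4\qquad\text{for some }i\ne j.$$
*With nonnegative subsidies, envy of at least $\ell/4-d$ remains.*

*Proof.* Use one special item $o^*$ and two types of small items.

| | Type A | $o^*$ | Type B |
|---|---|---|---|
| Agent 1 | $1/4$ | $1$ | $1/4$ |
| Agent 2 | $1/16$ | $1/2$ | $1/4$ |

The ratios $v_1/v_2$ are 4, 2 and 1. By fPO, if agent 1 holds $o^*$ then she holds all items of type A. If agent 2 holds $o^*$ then she holds all items of type B.

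Let $J_k$ consist of $o^*$, $k$ items of type A, and $\ell$ items of type B. If agent 2 holds $o^*$ in $J_0$, then agent 1 gets no item and the claim follows. So assume that agent 1 holds it.

If agent 1 holds $o^*$ in $J_k$, the utilities sum to $d+1+(k+\ell)/4$. If agent 2 held it in $J_{k+1}$, they would sum to at most $d+\frac12+(k+1+\ell)/4$, which is smaller. That would violate resource-monotonicity. By induction, agent 1 holds $o^*$ in every $J_k$.

In $J_{8\ell}$ we therefore have $v_2(X_1)\ge\ell/2$ and $v_2(X_2)\le\ell/4$. ∎

## 7 Future Work

We have determined the order of the subsidy needed for WEF, fPO and monotonicity with additive valuations, in the worst case over the weights. Three questions remain.

First, our lower bound needs very unequal weights. For $n$ agents of unit weight, the Token Rule pays $O(n^2\min\{n,\log(2+m/n)\})$, and we do not know whether this is optimal.

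Second, for general weights our polynomial-time variant has a larger subsidy bound than the optimal rule. Can one rule attain both guarantees?

Third, both lower bounds use fractional Pareto optimality. It is open how much money monotonicity requires under ordinary Pareto optimality, or with no efficiency requirement.
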